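# Additivity of Information in Gaussian Tree Networks via Two Moments of a Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer networks alternate linear transforms with noisy channels. Reeves (2017) associated with such a network a potential function that has one term for each matrix and each channel. His main theorem concerns tree networks with an isotropic Gaussian prior, additive Gaussian channels, and independent orthogonally invariant matrices whose spectra converge and whose operator norms have bounded fourth moments. It asserts that the potential converges, that its minimum gives the mutual information, that a unique minimizer gives the minimum mean-squared error (MMSE), and that the limiting potential is convex.

This paper gives an elementary proof of the first three assertions under the original assumptions, and identifies the MMSE even when the minimizer is not unique. The convexity assertion is false: we give a three-node counterexample and prove a substitute. The main step bounds a random log-determinant from both sides using its determinant's moments of orders $1$ and $-1/2$. The proof uses no free probability, concentration of Haar measure, or fixed-point analysis.

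## I. Introduction

Many high-dimensional inference problems are built from generalized linear models (GLMs), in which a known matrix is followed by a channel. In the Gaussian case, one stage has the form
$$Z=AX,\qquad Y=Z+W,\qquad W\sim\mathcal N(0,I).$$
Feeding the output of each stage into further stages produces a tree network. Its mutual information is the logarithm of a determinant that involves all the matrices at once. The problem is to express this quantity through the separate components.

Reeves [1] proposed a solution for orthogonally invariant matrices in terms of an additive potential function. He conjectured it for general channels and stated it as a theorem for Gaussian ones [1, Theorem 1]. That paper outlines the method but contains no proof, and we know of no complete proof elsewhere. Related multilayer formulas were studied by Gabrié et al. [2], and Baker et al. [3] recovered the decomposition in a message-passing framework. Barbier et al. [4] proved the single-stage formula with non-Gaussian priors for a subclass of invariant ensembles.

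The established route to the Gaussian case, and the one to which [1] points, is free probability [5], [6]. Asymptotic freeness and additivity of the R-transform lead to fixed-point equations. One must then show that their solution is a global minimizer of the potential. The closest result is due to Belius, Concetti, and Genovese [7]. They start from R-transform additivity and analyze critical points to express the logarithmic potential of one free convolution as a constrained minimum. Our Lemma 3 is a finite-dimensional counterpart of their formula for positive semidefinite matrices.

Several ingredients below are known:

- Expanding an expected determinant in principal minors is the basic computation of finite free probability, due to Marcus, Spielman, and Srivastava [8].
- Reducing a Haar average to a single random direction underlies the work of Guionnet and Maïda [9] on spherical integrals. The special case of (7) that we use is a Markov–Krein identity for Dirichlet means [10].
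- The Legendre duality between the R-transform and the logarithmic potential appears, for example, in [9], [11].

### A. Contributions

For the Gaussian networks specified by Assumptions 1 and 2 below, we provide:

- A self-contained proof that the potential converges and is asymptotically exact. The random matrix input is one non-asymptotic inequality, which produces the global minimum directly.
- An identification of the limiting MMSE vector as the coordinatewise smallest global minimizer.
- A counterexample to the convexity assertion of [1, Theorem 1]. What holds instead is that the potential dominates a convex function and equals it at every MMSE vector attainable with Gaussian side information.

The comparisons for non-Gaussian channels in [1, Theorem 2] are not considered here.

### B. Overview of main results

Give each unknown vector an auxiliary Gaussian observation, with signal-to-noise ratios $s=(s_i)$. We show that the normalized mutual information converges to
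$$\inf_w\Big\{\mathcal F(w)+\tfrac12\langle s,w\rangle\Big\},$$
where $\mathcal F$ is the limiting potential. The proof attaches one component at a time.

- *Channels:* Attaching a Gaussian channel shifts one signal-to-noise ratio and adds an explicit constant. This is exact in every dimension.
- *Matrices:* An orthogonally invariant matrix $A^TA$ can be replaced by $rI$ at a cost $J^*(r)$ per dimension, with $r$ chosen to minimize the total. The error after normalization is $O(N^{-1}\log N)$.
- *MMSE:* Differentiating in $s$ identifies the minimizer.

## II. Additive Gaussian Noise Transforms

### A. Mutual information and Legendre transforms

Let $\xi=(\xi_1,\dots,\xi_k)$ be a collection of random vectors. For $s\in[0,\infty)^k$, let $\widetilde\xi(s)$ consist of the observations $\sqrt{s_i}\,\xi_i+W_i$ with independent standard Gaussian noise. With a global normalization $N$, put
$$I_\xi(s)=\tfrac1N I\big(\xi;\widetilde\xi(s)\big),\qquad I_{\xi\triangle Y}(s)=\tfrac1N I\big(\xi;Y,\widetilde\xi(s)\big).$$
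We use two standard facts. Independent Gaussian observations of the same vector combine by adding their signal-to-noise ratios. If $X$ is Gaussian with covariance $\Sigma$ and $A$ is fixed, then $I(X;AX+W)=\frac12\log\det(I+\Sigma A^TA)$.

As in [1], the Legendre transform is
$$f^*(w)=\sup_{s\ge0}\Big\{f(s)-\tfrac12\langle s,w\rangle\Big\}.$$
If $f$ is concave, strictly increasing, and Lipschitz on $[0,\infty)$, then
$$f(s)=\min_{w>0}\big\{f^*(w)+\tfrac12sw\big\}.\tag{1}$$
The minimum is attained at twice the right derivative of $f$ at $s$.

**Lemma 1.** Let $g$ be continuous, concave, and nondecreasing on $[0,\infty)$, with $g(t)=o(t)$ as $t\to\infty$. For $c\ge0$ and $v>0$,
$$\Phi^c(v):=\big(g(\cdot+c)\big)^*(v)-g^*(v)=\min_{0\le t\le c}\big\{g(c)-g(t)+\tfrac12tv\big\}.\tag{2}$$

*Proof.* The function $k(t)=g(t)-tv/2$ is concave. Of its maxima over $[0,c]$ and $[c,\infty)$, one is the global maximum $g^*(v)$ and the other is $k(c)$. Hence
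$$\Phi^c(v)=\tfrac12cv+\max_{t\ge c}k(t)-g^*(v)=g(c)-\max_{0\le t\le c}k(t).\qquad\blacksquare$$

### B. The integrated R-transform and its dual

Let $\mu$ be a probability measure on $[0,\infty)$ with finite mean $m_\mu$, and put $t_\mu=\int\lambda^{-1}d\mu\in(0,\infty]$. For $0<t<t_\mu$, let $x(t)>0$ solve $\int(x+\lambda)^{-1}d\mu=t$. The R-transform and its integral are
$$R_\mu(-t)=\frac1t-x(t),\qquad J_\mu(t)=\frac12\int_0^tR_\mu(-z)\,dz.$$
No general continuation beyond $t_\mu$ is specified in [1]. We use the generalized inverse, $x(t)=0$ for $t\ge t_\mu$, which exists for every $\mu$. Section IV-D shows that the analytic continuations used in the examples of [1] give the same mutual information and MMSE.

Write $\mathsf W$ for the 1-Wasserstein distance.

**Lemma 2.** For $r>0$,
$$J_\mu^*(r)=\frac12\sup_{x>0}\int\log\frac{x+\lambda}{x+r}\,d\mu(\lambda).\tag{3}$$
This function is finite, nonnegative, and nonincreasing, and it vanishes for $r\ge m_\mu$. It tends to infinity as $r\downarrow0$ unless $\mu=\delta_0$. For two such measures,
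$$|J_\mu^*(r)-J_\nu^*(r)|\le\sqrt{\mathsf W(\mu,\nu)/r}.\tag{4}$$

*Proof.* Define
$$j(t)=\sup_{x>0}\Big\{\int\log\big(t(x+\lambda)\big)\,d\mu-xt+1\Big\}.$$
The supremum occurs at $x(t)$, as a limit if $x(t)=0$. Since $x(t)$ is continuous, $j'(t)=1/t-x(t)$. The choice $x=1/t$ gives $j(t)\ge0$, and $\log y\le y-1$ gives $j(t)\le m_\mu t$. Thus $j=2J_\mu$.

Now exchange the suprema over $x$ and $t$. Since $\sup_t\{\log t-(x+r)t+1\}=-\log(x+r)$, we obtain (3). The listed properties follow from (3) by letting $x\to\infty$, applying Jensen's inequality, and taking $x=r$.

Restricting (3) to $x\ge\delta$ lowers $2J^*_\mu(r)$ by at most $\delta/r$. For these $x$, the integrand is $1/\delta$-Lipschitz in $\lambda$. Hence $2|J^*_\mu(r)-J^*_\nu(r)|\le\delta/r+\mathsf W(\mu,\nu)/\delta$. Optimizing over $\delta$ gives (4). $\blacksquare$

### C. Two moments of a determinant

**Lemma 3.** Let $\Sigma,\Lambda$ be fixed $n\times n$ positive semidefinite matrices, and let $\mu$ be the empirical spectral distribution of $\Lambda$. Let $B=Q\Lambda Q^T$, where $Q$ is Haar orthogonal. Put
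$$D=\tfrac12\log\det(I+\Sigma B),\qquad d=\inf_{r>0}\Big\{\tfrac12\log\det(I+r\Sigma)+nJ_\mu^*(r)\Big\}.$$
Then
$$\mathbb E\,e^{2(D-d)}\le n+1,\qquad\mathbb E\,e^{d-D}\le1+d,\tag{5}$$
and consequently
$$\mathbb E|D-d|\le\log(n+2+d).\tag{6}$$

*Proof. The moment of order $1$.* We may take $\Sigma$ diagonal. By permutation invariance, all $k\times k$ principal minors of $B$ have the same expectation $b_k\ge0$. With $p=r/(x+r)$, expansion in principal minors gives
$$\frac{\det(xI+\Lambda)}{(x+r)^n}=\frac{\mathbb E\det(xI+B)}{(x+r)^n}=\sum_{k=0}^n\frac{b_k}{r^k}\binom nkp^k(1-p)^{n-k}.$$
By (3), the left side is at most $e^{2nJ^*_\mu(r)}$. Vary $x$ so that $p\to k/n$. The $k$th binomial weight then becomes the largest, so it is at least $1/(n+1)$. Therefore $b_k\le(n+1)r^ke^{2nJ^*_\mu(r)}$. Expanding in principal minors again,
$$\mathbb E\det(I+\Sigma B)=\sum_{S\subseteq\{1,\dots,n\}}b_{|S|}\det\Sigma_S\le(n+1)e^{2nJ^*_\mu(r)}\det(I+r\Sigma).$$
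Taking the infimum over $r$ proves the first bound in (5).

*The moment of order $-1/2$.* Let $X\sim\mathcal N(0,\Sigma)$ be independent of $B$, and put $\rho=B_{11}$. Given $X$, the variables $X^TBX$ and $\rho\|X\|^2$ have the same law. Gaussian integration therefore gives
$$\mathbb E\det(I+\Sigma B)^{-1/2}=\mathbb E\,e^{-X^TBX/2}=\mathbb E\det(I+\rho\Sigma)^{-1/2}.\tag{7}$$
With $I/x$ in place of $\Sigma$, this reads $\mathbb E(x+\rho)^{-n/2}=\det(xI+\Lambda)^{-1/2}$. By Markov's inequality and (3),
$$\mathbb P(\rho\le r)\le\inf_{x>0}\frac{(x+r)^{n/2}}{\det(xI+\Lambda)^{1/2}}=e^{-nJ^*_\mu(r)}.$$
If $\Sigma=0$, then $D=d=0$. Otherwise, for $y\in(0,1)$, choose $r>0$ with $\det(I+r\Sigma)^{-1/2}=y$. The definition of $d$ gives
$$\mathbb P\big(\det(I+\rho\Sigma)^{-1/2}\ge y\big)=\mathbb P(\rho\le r)\le e^{-d}/y.$$
Hence, by (7),
$$\mathbb E\,e^{-D}\le\int_0^1\min(1,e^{-d}/y)\,dy=(1+d)e^{-d}.$$

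Finally, (6) follows from (5), Jensen's inequality, and $e^{|z|}\le e^z+e^{-z}$. $\blacksquare$

## III. Networks of Gaussian GLMs

### A. Problem formulation

Fix a finite tree with root $1$, parent map $\pi$, and nodes $V=V_{\rm var}\sqcup V_{\rm obs}$. The root lies in $V_{\rm var}$, and the nodes of $V_{\rm obs}$ are leaves. Each variable node carries a vector $X_\ell\in\mathbb R^{N_\ell}$. Each node $\ell\ne1$ carries an $M_\ell\times N_{\pi(\ell)}$ matrix $A_\ell$ and the vector
$$Z_\ell=A_\ell X_{\pi(\ell)}.$$
The dimensions satisfy $N_\ell/N\to\alpha_\ell$ and $M_\ell/N\to\beta_\ell$, with limits in $(0,\infty)$. The two assumptions are those of [1].

**Assumption 1 (Orthogonally invariant matrices).** The matrices are independent, and their laws are invariant under left and right orthogonal multiplication. For each $\ell$, $\sup_N\mathbb E\|A_\ell\|^4<\infty$, where $\|\cdot\|$ is the operator norm. The empirical spectral distribution $\mu_\ell$ of $A_\ell^TA_\ell$ almost surely has a weak limit $\nu_\ell$, which is deterministic and compactly supported.

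**Assumption 2 (Gaussian case).** The root is $X_1\sim\mathcal N(0,\sigma_1^2I)$ with $\sigma_1>0$. Every other variable node satisfies $X_\ell=Z_\ell+W_\ell$, and every observed node satisfies $Y_\ell=Z_\ell+W_\ell$. The root, the matrices, and the standard Gaussian vectors $W_\ell$ are mutually independent.

Let $\xi$ list all the vectors $X_\ell$ and $Z_\ell$. The argument $w=(u,v)$ of the potential has one positive coordinate for each: $u_\ell$ for $X_\ell$ and $v_\ell$ for $Z_\ell$. Underlined symbols denote collections over the network.

**Definition 1.** With $\bar\mu_\ell=\mathbb E\mu_\ell$, the potential is
$$
\begin{aligned}
\mathcal F_N(u,v)={}&I^*_{X_1}(u_1)+\sum_{\ell\in V_{\rm var}\setminus\{1\}}\big[I^*_{Z_\ell,X_\ell}(v_\ell,u_\ell)-I^*_{Z_\ell}(v_\ell)\big]\\
&+\sum_{\ell\in V_{\rm obs}}\big[I^*_{Z_\ell\triangle Y_\ell}(v_\ell)-I^*_{Z_\ell}(v_\ell)\big]+\sum_{\ell\ne1}\frac{N_{\pi(\ell)}}N J^*_{\bar\mu_\ell}\Big(\frac{v_\ell}{u_{\pi(\ell)}}\Big).
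\end{aligned}
$$

This is [1, Definition 1], with the global normalization of the matrix terms written out. We correct two index misprints in [1]: the channel terms take $v_\ell$ rather than $v_{\pi(\ell)}$, and the MMSE of $X_\ell$ is indexed by $V_{\rm var}$. The information functions in $\mathcal F_N$ are not conditioned on the matrices, so the vectors $Z_\ell$ appearing there need not be Gaussian.

### B. Converging sequences

**Proposition 1.** Under Assumptions 1 and 2, $\mathcal F_N$ converges pointwise on the open positive orthant to a locally Lipschitz function $\mathcal F$. In particular, $\mathcal F$ is absolutely continuous on compact subsets, and the sequence is converging in the sense of [1].

*Proof. Matrix terms.* Write $\mathsf W(\mu_\ell,\nu_\ell)$ as the integral of the absolute difference of the distribution functions. Take $K$ beyond the support of $\nu_\ell$. The integral over $[0,K]$ tends to zero in mean by bounded convergence, and the remainder is at most $\|A_\ell\|^4/K$. Letting $K\to\infty$ gives
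$$\mathsf W(\bar\mu_\ell,\nu_\ell)\le\mathbb E\,\mathsf W(\mu_\ell,\nu_\ell)\to0.\tag{8}$$
The matrix terms therefore converge by (4).

*Norms.* Each $\|\xi_i\|^2/N$ converges in $L^1$ to a constant. This holds at the root and is preserved by adding independent standard Gaussian noise. For a matrix with $n$ columns, $\|Z_\ell\|^2$ has the law of $\|X_{\pi(\ell)}\|^2\sum_j\lambda_j\theta_j^2$. Here the $\lambda_j$ are the eigenvalues of $A_\ell^TA_\ell$, the vector $\theta$ is uniform on the unit sphere, and $X_{\pi(\ell)},\lambda,\theta$ are independent. Given $\lambda$, the sum has mean $m_{\mu_\ell}$ and variance at most $2\|A_\ell\|^4/n$. By (8), it converges in $L^1$ to $m_{\nu_\ell}$, which proves the claim.

*Channel terms.* Put $p_\ell=\mathbb E\|Z_\ell\|^2/M_\ell$, and call its limit $\tau_\ell^2$. Since $Z_\ell$ is orthogonally invariant, it can be coupled with $G\sim\mathcal N(0,p_\ell I)$ so that the two vectors have the same direction. Then
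$$\mathbb E\|Z_\ell-G\|^2\le\mathbb E\big|\|Z_\ell\|^2-\|G\|^2\big|=o(N).$$
Equality of second moments and joint convexity of relative entropy give the standard estimate
$$0\le\frac{M_\ell}2\log(1+p_\ell t)-NI_{Z_\ell}(t)=\mathrm{KL}\big(P_{\widetilde Z_\ell(t)}\,\big\|\,P_{\widetilde G(t)}\big)\le\frac t2\,\mathbb E\|Z_\ell-G\|^2.$$
Thus $I_{Z_\ell}$ converges locally uniformly to
$$g_\ell(t)=\frac{\beta_\ell}2\log(1+\tau_\ell^2t).$$

An observation of $Z_\ell+W_\ell$ at signal-to-noise ratio $b$ is an observation of $Z_\ell$ at ratio $c(b)=b/(1+b)$. By the chain rule,
$$I_{Z_\ell\triangle Y_\ell}(a)=I_{Z_\ell}(a+1),\qquad I_{Z_\ell,X_\ell}(a,b)=I_{Z_\ell}\big(a+c(b)\big)+\frac{M_\ell}{2N}\log(1+b).\tag{9}$$
Also $I_{X_1}(t)=\frac{N_1}{2N}\log(1+\sigma_1^2t)$. All these functions converge locally uniformly and grow at most logarithmically, uniformly in $N$. At a fixed positive argument, their Legendre suprema can therefore be restricted to a common compact set. Hence the transforms converge.

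Each limiting transform is finite and convex on an open orthant, and so is locally Lipschitz. The same local Lipschitz property follows for $\mathcal F$. $\blacksquare$

The proof identifies the limit as
$$\mathcal F(u,v)=\Psi_1(u_1)+\sum_{\ell\in V_{\rm var}\setminus\{1\}}\Psi_\ell(v_\ell,u_\ell)+\sum_{\ell\in V_{\rm obs}}\Phi^1_\ell(v_\ell)+\sum_{\ell\ne1}\alpha_{\pi(\ell)}J^*_{\nu_\ell}\Big(\frac{v_\ell}{u_{\pi(\ell)}}\Big).\tag{10}$$
Here $\Psi_1$ is the transform of $\frac{\alpha_1}2\log(1+\sigma_1^2t)$, the function $\Phi^c_\ell$ is (2) with $g=g_\ell$, and
$$\Psi_\ell(v,u)=\sup_{b\ge0}\Big\{\frac{\beta_\ell}2\log(1+b)+\Phi_\ell^{c(b)}(v)-\frac12bu\Big\}.\tag{11}$$
If $\nu_\ell=\delta_0$, then $g_\ell$ and $J^*_{\nu_\ell}$ vanish, so $\mathcal F$ does not depend on $v_\ell$. In that case we also admit $v_\ell=0$ in the domain of $\mathcal F$.

### C. Results

**Theorem 1.** Under Assumptions 1 and 2, the sequence of problems is converging, and the following statements hold.

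(i) The potential $\mathcal F$ attains its minimum, and
$$\lim_{N\to\infty}\frac1NI(\underline X;\underline Y\mid\underline A)=\min_{u,v}\mathcal F(u,v).$$

(ii) The limits
$$u^*_\ell=\lim_{N\to\infty}\frac1N\mathsf{mmse}(X_\ell\mid\underline Y,\underline A),\qquad v^*_\ell=\lim_{N\to\infty}\frac1N\mathsf{mmse}(Z_\ell\mid\underline Y,\underline A)$$
exist. The point $(u^*,v^*)$ is the coordinatewise smallest global minimizer of $\mathcal F$. In particular, a unique global minimizer must equal it.

(iii) For every $s\ge0$, the limits
$$L(s)=\lim_{N\to\infty}\frac1NI\big(\xi;\underline Y,\widetilde\xi(s)\mid\underline A\big),\qquad w_i(s)=\lim_{N\to\infty}\frac1N\mathsf{mmse}\big(\xi_i\mid\underline Y,\widetilde\xi(s),\underline A\big)$$
exist. The potential dominates the convex function $L^*$, with equality at every point $w(s)$.

Parts (i) and (ii) contain asymptotic exactness as defined in [1]. Part (iii) replaces the convexity assertion of [1, Theorem 1], which fails in the following example.

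**Example 1 (A nonconvex potential).** Take a root with $\sigma_1=1$ and two observed children. Let both matrices be $N\times N$ with IID $\mathcal N(0,1/N)$ entries. The limiting spectrum is Marčenko–Pastur, with $t_\nu=\infty$ and $R_\nu(-t)=1/(1+t)$ [6]. Hence
$$\Psi_1(r)=J^*_\nu(r)=\tfrac12(r-1-\log r),\qquad0<r\le1.$$
By (2), $\Phi^1_\ell(v)=v/2$ for $v\le1/2$. For $0<v<u<1/2$, it follows that
$$\mathcal F(u,v,v)=\frac12(u-1+\log u)+\frac vu-1-\log v+v,\qquad\frac{\partial^2\mathcal F}{\partial u^2}=\frac{4v-u}{2u^3}.$$
The second derivative is negative when $u>4v$. Every Legendre supremum here has an interior maximizer, so the failure does not depend on boundary or continuation conventions.

## IV. Proof of Theorem 1

Convergence was proved in Proposition 1. Below, $C$ denotes constants independent of $N$, which may depend on fixed signal-to-noise ratios.

Given the matrices, $\xi$ is Gaussian. Let $\kappa$ be the operator norm of its covariance. Since $\kappa\le C\prod_\ell(1+\|A_\ell\|^2)$, Assumption 1 gives
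$$\mathbb E\kappa^2\le C.\tag{12}$$
Conditioning on observations decreases a Gaussian covariance, so all posterior covariances below have norm at most $\kappa$.

Build the network from the root outward, attaching one matrix or one channel at a time. At each stage, $\xi$, $\underline Y$, and $\mathcal F$ refer to the vectors, observations, and terms of (10) present so far. Let $L_N(s)$ be $\frac1NI(\xi;\underline Y,\widetilde\xi(s))$ computed for the realized matrices. We prove by induction that
$$L_N(s)\xrightarrow{\;L^1\;}L(s):=\inf_{w>0}\Big\{\mathcal F(w)+\tfrac12\langle s,w\rangle\Big\}\qquad\text{for every }s\ge0.\tag{13}$$
For the root alone, this is (1).

In each step, the new component has some $\xi_i$ as its input, and a superscript $+$ refers to the enlarged network. Let $\Sigma$ be the covariance of $\xi_i$ given $\underline Y$, $\widetilde\xi(s)$, and the matrices already attached. It depends only on those matrices. With $e_i$ the $i$th coordinate vector, the chain rule gives
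$$L_N(s+te_i)=L_N(s)+\frac1{2N}\log\det(I+t\Sigma),\qquad t\ge0.\tag{14}$$

### A. Attaching a channel

Here $\xi_i=Z_\ell$. By (14), Jensen's inequality, and $\mathbb E\operatorname{tr}\Sigma\le M_\ell p_\ell$,
$$\frac d{dt}\mathbb EL_N(s+te_i)=\frac1{2N}\mathbb E\operatorname{tr}\big[\Sigma(I+t\Sigma)^{-1}\big]\le\frac{M_\ell}{2N}\frac{p_\ell}{1+tp_\ell}.$$
Integrating and passing to the limit shows that $L(s+te_i)-g_\ell(t)$ is nonincreasing in $t$. Lemma 1 and an exchange of infima now give
$$
\begin{aligned}
\inf_w\Big\{\mathcal F(w)+\tfrac12\langle s,w\rangle+\Phi^c_\ell(w_i)\Big\}
&=\inf_{0\le t\le c}\big\{L(s+te_i)+g_\ell(c)-g_\ell(t)\big\}\\
&=L(s+ce_i).
\end{aligned}\tag{15}
$$

*Observed output.* We have $L_N^+(s)=L_N(s+e_i)$. Taking $c=1$ in (15) gives $L^+(s)=L(s+e_i)$, so (13) is preserved.

*Unobserved output.* Let $b$ be the signal-to-noise ratio assigned to $X_\ell$. As in (9),
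$$L_N^+(s,b)=L_N\big(s+c(b)e_i\big)+\frac{M_\ell}{2N}\log(1+b).$$
The function $b\mapsto\frac{\beta_\ell}2\log(1+b)+\Phi^{c(b)}_\ell(v)$ is strictly increasing and Lipschitz. It is also concave, because $g_\ell(a+c(b))-av/2$ is jointly concave in $(a,b)$ and maximizing over $a$ preserves concavity. Applying (1) to (11) gives
$$\inf_{u>0}\big\{\Psi_\ell(v,u)+\tfrac12bu\big\}=\frac{\beta_\ell}2\log(1+b)+\Phi^{c(b)}_\ell(v).$$
By (15), $L^+(s,b)=L(s+c(b)e_i)+\frac{\beta_\ell}2\log(1+b)$. Again (13) is preserved.

### B. Attaching a matrix

Here $\xi_i=X_{\pi(\ell)}$ has dimension $n=N_{\pi(\ell)}$. Let $b$ be the signal-to-noise ratio assigned to $Z_\ell$. Substituting $v_\ell=rw_i$ and exchanging infima gives
$$L^+(s,b)=\inf_{r>0}\big\{L(s+bre_i)+\alpha_{\pi(\ell)}J^*_{\nu_\ell}(r)\big\}.\tag{16}$$

In finite dimension, the chain rule gives
$$L_N^+(s,b)=L_N(s)+\frac1{2N}\log\det(I+b\Sigma A_\ell^TA_\ell).$$
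Condition on the earlier matrices and the singular values of $A_\ell$, and apply Lemma 3 to $b\Sigma$. Letting $r\downarrow m_{\mu_\ell}$ shows that $d\le nb\kappa m_{\mu_\ell}/2$, so $\mathbb Ed=O(N)$. By (6), Jensen's inequality, and (14),
$$\mathbb E\Big|L_N^+(s,b)-\inf_{r>0}\Big\{L_N(s+bre_i)+\frac nNJ^*_{\mu_\ell}(r)\Big\}\Big|=O\Big(\frac{\log N}N\Big).\tag{17}$$

It remains to pass to the limit inside the infimum. By (14), $r\mapsto L_N(s+bre_i)$ is nondecreasing and $C\kappa$-Lipschitz. Its limit is $C$-Lipschitz by (12). Fix $r_0>m_{\nu_\ell}$. With probability tending to one, both $J^*_{\mu_\ell}$ and $J^*_{\nu_\ell}$ vanish at $r_0$. Since they are nonincreasing, restricting the infima in (16) and (17) to $[\delta,r_0]$ then changes each by at most $C(1+\kappa)\delta$.

On $[\delta,r_0]$, the objectives converge uniformly in probability. For the first term, this follows from the induction hypothesis and the Lipschitz bound. For the second, it follows from (4) and (8). Letting $\delta\downarrow0$ proves that $L_N^+(s,b)\to L^+(s,b)$ in probability.

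Since $0\le L^+_N(s,b)\le C\kappa$, the bound (12) upgrades this to convergence in $L^1$. This completes the proof of (13).

### C. The MMSE and the minimizer

Consider the complete network and fix $s\ge0$. Let $\Gamma$ be the covariance of $\xi$ given $\underline Y,\widetilde\xi(s),\underline A$, and let $w_N$ be the corresponding vector of normalized MMSEs. For $h\ge0$, let $H$ be block diagonal with blocks $h_iI$. Then
$$L_N(s+h)-L_N(s)=\frac1{2N}\log\det\big(I+H^{1/2}\Gamma H^{1/2}\big).$$
The inequality $0\le y-\log(1+y)\le y^2/2$ for $y\ge0$, together with (12), gives
$$\big|\mathbb EL_N(s+h)-\mathbb EL_N(s)-\tfrac12\langle h,w_N\rangle\big|\le C\|h\|^2.$$
Take $h=\epsilon e_i$ and use (13). The upper and lower limits of $w_{N,i}$ differ by $O(\epsilon)$ for every $\epsilon>0$. Hence $w_N$ converges to a vector $w(s)$, and
$$L(s+h)=L(s)+\tfrac12\langle h,w(s)\rangle+O(\|h\|^2),\qquad h\ge0.\tag{18}$$

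Write $\mathcal F_s(w)=\mathcal F(w)+\frac12\langle s,w\rangle$. We show that $w(s)$ minimizes $\mathcal F_s$. Put $h=(\epsilon,\dots,\epsilon)$, and choose $w^\epsilon$ with $\mathcal F_{s+h}(w^\epsilon)\le L(s+h)+\epsilon^2$. Then
$$L(s+h\pm\epsilon e_i)\le L(s+h)+\epsilon^2\pm\tfrac12\epsilon w_i^\epsilon.$$
Comparison with (18) gives $w^\epsilon=w(s)+O(\epsilon)$. Moreover,
$$L(s)\le\mathcal F_s(w^\epsilon)\le L(s+h)+\epsilon^2\longrightarrow L(s).$$

Every term of (10) is nonnegative, so each stays bounded along $w^\epsilon$. The terms $\Psi_1(u)$ and $\Psi_\ell(v,u)$ diverge as $u\downarrow0$, the latter uniformly in $v$ by (11). Thus all $u^\epsilon_\ell$ stay away from zero. By Lemma 2, so does $v^\epsilon_\ell$ unless $\nu_\ell=\delta_0$. Therefore $w(s)$ lies in the domain of $\mathcal F$, and continuity gives
$$\mathcal F_s(w(s))=L(s).\tag{19}$$

If $w$ is any minimizer of $\mathcal F_s$, then $L(s+\epsilon e_i)\le L(s)+\epsilon w_i/2$. By (18), $w_i\ge w_i(s)$.

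Since the $Z_\ell$ are functions of $(\underline X,\underline A)$, we have $\mathbb EL_N(0)=\frac1NI(\underline X;\underline Y\mid\underline A)$. Taking $s=0$ now proves (i) and (ii). Finally, (13) gives $\mathcal F\ge L^*$, and (19) gives equality at $w(s)$. This proves (iii). $\blacksquare$

### D. Other continuations of the R-transform

Suppose that $\nu=\nu_\ell\ne\delta_0$, and put $r_\nu=1/t_\nu$. Replace $J^*_\nu$ in (10) by any lower semicontinuous function that dominates it and agrees with it for $r_\nu\le r\le m_\nu$. The closed forms for the point-mass, Bernoulli, and Marčenko–Pastur laws in [1, Examples 1–3] are of this kind. Statements (i)–(iii) remain true.

To see this, it suffices to show that the infimum in (16) can be restricted to $r_\nu\le r\le m_\nu$. For $r\ge m_\nu$, the objective is nondecreasing. For $0<r\le r_\nu$, Jensen's inequality in the variable $1/\lambda$ gives $\int(x+\lambda)^{-1}d\nu\le(x+r)^{-1}$. The supremum in (3) is then approached as $x\downarrow0$, so
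$$J^*_\nu(r)=J^*_\nu(r_\nu)+\tfrac12\log(r_\nu/r).$$
On the other hand, (14) implies
$$L(s+br_\nu e_i)-L(s+bre_i)\le\frac{\alpha_{\pi(\ell)}}2\log(r_\nu/r).$$
Thus $r_\nu$ is at least as good as $r$. The replacement leaves (16), and hence (13), unchanged. Section IV-C then applies with lower semicontinuity in place of continuity.

## V. Conclusion

For Gaussian tree networks satisfying Assumptions 1 and 2, Reeves' potential converges and determines both the mutual information and the MMSE, although it need not be convex. Two determinant moments replace each matrix by a scalar minimization, and additivity follows because infima commute. The argument relies on the determinant formula for Gaussian mutual information and makes no claim about non-Gaussian channels.
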